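\documentclass[reprint,aps,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{mainthm}{Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corol}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\alv}{\boldsymbol{\alpha}}
\newcommand{\thv}{\boldsymbol{\theta}}
\newcommand{\gamv}{\boldsymbol{\gamma}}
\newcommand{\id}{\mathds{1}}
\newcommand{\CG}{C^{\rm G}}
\newcommand{\CL}{C^{\rm L}}
\newcommand{\CH}{C_{\rm HST}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\dnu}{\,\mathrm{d}\nu}

\begin{document}

\title{Fast forwarding via quantum machine learning with time-independent generalization}
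\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum circuit trained on one short time step can be used to simulate many, but existing guarantees require more training data the longer the simulation runs. We show that this growth is unnecessary. For a circuit with $K$ trainable gates, fitted to $N$ Haar-random product states and fast-forwarded for $M$ steps, Gibbs \emph{et al.} bounded the generalization contribution to the infidelity by $\tilde{\mathcal O}(M^2\sqrt{K/N})$. Under the same hypotheses we reduce it to $(K\log N/N)^{3-o(1)}$, uniformly in $M$ and in the number of qubits. The number of training states sufficient for infidelity $\varepsilon$ drops from order $M^4\varepsilon^{-2}K\log K$ to $\varepsilon^{-1/3-o(1)}K\log K$. With a smaller training cost, $\mathcal O(K\log K)$ states suffice for all times and accuracies at once. Explicit instances show that our exponents are optimal.
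\end{abstract}

\maketitle

\paragraph*{Introduction}

Product formulas for quantum dynamics get deeper as the simulated time grows, so noise limits the times they can reach. Variational fast forwarding avoids this by learning an approximate diagonalization of a single time step, whose powers can be run at fixed depth~\cite{cirstoiu}. Gibbs \emph{et al.}~\cite{gibbs} turned the idea into a supervised learning problem. Their Resource-Efficient Fast Forwarding (REFF) algorithm fits the circuit to a finite set of random product states and their images under the time step.

How large must this set be? The main theorem of Ref.~\cite{gibbs} combines a generalization bound for circuits with $K$ trainable gates~\cite{caro-few} with a comparison between product and entangled inputs~\cite{caro-ood}. To guarantee infidelity $\varepsilon$ after $M$ steps it asks for $N\sim M^4K\log K/\varepsilon^2$ states, and for $n^2$ times as many if a local cost is used on $n$ qubits. In numerical experiments, however, a few training states support hundreds or thousands of steps~\cite{gibbs,zhang}.

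Later work has addressed several related questions. Favre, Angrisani and Holmes~\cite{favre} made the product-to-entangled comparison tight, which improves a constant in the guarantee. Haug and Kim~\cite{haug} used the rank of a Fisher information matrix to estimate the data needed at vanishing training cost. Zhao \emph{et al.}~\cite{zhao} gave a different algorithm that learns a $K$-gate unitary to infidelity $\varepsilon'$ from $\tilde{\mathcal O}(K/\varepsilon')$ queries, and standard relative deviation bounds~\cite{bbl} yield the same rate for the number of REFF training states. Since a one-step infidelity can be amplified by $M^2$, these fast rates lead to $N\sim M^2K/\varepsilon$, up to logarithms.

In this letter we remove $M$ and $n$ from the data requirement of REFF and lower the power of $1/\varepsilon$ to $1/3+o(1)$. The algorithm and its stopping rule are unchanged. The reason for the gain is that an error which escapes random product states must be concentrated on a very small fraction of Hilbert space. Such errors accumulate much more slowly than those that the training cost does detect. We make this precise through a hypercontractive inequality for expectation values in product states, and we construct instances on which the resulting exponents are attained.

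\medskip

\paragraph*{Framework}

We work in the setting of Ref.~\cite{gibbs}. Let $H$ be a Hamiltonian on $n$ qubits and put $d=2^n$. A unitary $U\equiv U_{\Delta t}$ approximates one time step, with errors
\begin{equation}
\epsilon=\norm{U-e^{-iH\Delta t}}_{\rm HS},\qquad \tilde\epsilon=\frac{\epsilon}{2\sqrt{d+1}},
\end{equation}
where $\norm{X}_{\rm HS}^2=\Tr[X^\dagger X]$. The model is a quantum neural network (QNN)
\begin{equation}\label{eq:ansatz}
V_t(\alv)=W(\thv)D_t(\gamv)W^\dagger(\thv),\qquad \alv=(\thv,\gamv),
\end{equation}
in which $D_t$ is diagonal and $D_{Mt}=D_t^M$. The circuit $V\equiv V_{\Delta t}(\alv)$ has a fixed layout. It contains $K\geq1$ parameterized gates, each acting on at most two qubits, and any number of fixed unitaries. (Any other constant locality only changes constants.) At time $T=M\Delta t$ we judge the simulation by
\begin{equation}
\Fb(\alv,T)=\int|\bra{\psi}V_T(\alv)^\dagger e^{-iHT}\ket{\psi}|^2\,\mathrm d\psi,
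\end{equation}
the fidelity averaged over Haar-random $n$-qubit states.

\medskip

\paragraph*{REFF training}

The training inputs are $N$ states $\ket{\Psi^{(j)}}=\bigotimes_{i=1}^n\ket{\psi_i^{(j)}}$ with independent Haar-random single-qubit factors. Their labels are the states $U\ket{\Psi^{(j)}}$. One minimizes either the global cost
\begin{equation}
\CG(\alv)=1-\frac1N\sum_{j=1}^N|\bra{\Psi^{(j)}}U^\dagger V\ket{\Psi^{(j)}}|^2
\end{equation}
or the local cost
\begin{equation}
\CL(\alv)=\frac1N\sum_{j=1}^N\bra{\Psi^{(j)}}U^\dagger V O^{(j)}V^\dagger U\ket{\Psi^{(j)}},
\end{equation}
where $O^{(j)}=\id-\frac1n\sum_i\ket{\psi_i^{(j)}}\bra{\psi_i^{(j)}}$ and the $i$th projector acts on qubit $i$. We make no assumption about the optimizer, and $U$ need not be representable by the QNN.

\medskip

\paragraph*{Time-Independent Error Bounds}

For a failure probability $\delta\in(0,1)$, the amount of data enters our bounds only through
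\begin{equation}\label{eq:eta}
\eta=\frac{K\ln(2N)+\ln(1/\delta)}{N}.
\end{equation}

\begin{mainthm}[Time-independent generalization -- Informal]\label{thm:main}
Fix an arbitrarily small $\kappa>0$. With probability at least $1-\delta$ over the training data, all parameters $\alv$ and all times $T=M\Delta t$ satisfy
\begin{equation}\label{eq:additive}
\Fb(\alv,T)\geq1-8M^2\big[\tilde\epsilon^2+\CG(\alv)\big]-\mathcal O(\eta^{3-\kappa}).
\end{equation}
If $\eta$ is below a universal constant, the last term may be replaced by
\begin{equation}\label{eq:multiplicative}
\mathcal O\Big(\big[\eta\,(M^2\CG(\alv))^{2/3}\big]^{1-\kappa}\Big).
\end{equation}
Both bounds also hold with $n\CL$ in place of $\CG$. The implied constants depend only on $\kappa$.
\end{mainthm}

Theorem~1 of Ref.~\cite{gibbs} is Eq.~\eqref{eq:additive} with last term $\mathcal O(M^2\sqrt{K\log K/N})$, multiplied by $n$ for the local cost. To compare the two, suppose as in that work that training stops once $8M^2[\tilde\epsilon^2+\CG]\leq\varepsilon/2$. For fixed $\delta$, Eq.~\eqref{eq:additive} then guarantees infidelity at most $\varepsilon$ with
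\begin{equation}\label{eq:samples}
N=\mathcal O\big(\varepsilon^{-1/3-\kappa}K\log(2K)\big).
\end{equation}
Moreover, the term in Eq.~\eqref{eq:multiplicative} vanishes with the training cost. A single data set of size $\mathcal O(K\log(2K))$ therefore serves for every $M$ and every $\varepsilon$, provided $M^2\tilde\epsilon^2\lesssim\varepsilon$ and training reaches $M^2\CG\lesssim\varepsilon^{3/2+\kappa}$.

The proof is given in Appendix~\ref{app:proofs}. A counting argument first shows that the training cost controls the average loss outside an exceptional set of product states, of measure $\mathcal O(\eta)$. Next, the remaining product states still detect almost every direction in Hilbert space: only a fraction of about $\eta^3\lambda^2$ of the directions retain less than a fraction $\lambda$ of their weight. This splits the one-step error into a part that is small in Hilbert--Schmidt norm and a part that is much smaller in trace norm. Both norms grow at most linearly with $M$, and the infidelity is quadratic in the first but only linear in the second. As a result, $M$ appears only in the combination $M^2\CG$.

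\medskip

\paragraph*{Worst-Case Instances}

The exponents $3$ and $2/3$ in Theorem~\ref{thm:main} cannot be increased.

\begin{mainthm}[Optimal exponents -- Informal]\label{thm:lower}
Fix $b\in(0,1/3)$ and $\kappa>0$. For all $K\geq4$ and all small enough $\varepsilon$, there are a target with $\epsilon=0$ and a QNN with at most $K$ parameterized gates such that the following holds. For any $M$ and any $N\leq K\varepsilon^{-b}$, with probability at least $9/10$ some $\alv$ has $1-\Fb(\alv,M\Delta t)\geq\varepsilon$ and
\begin{equation}\label{eq:curve}
M^2\CG(\alv)\leq\varepsilon^{1+\frac12(1-\sqrt{3b})^2-\kappa}.
\end{equation}
\end{mainthm}

For $b$ close to $1/3$, such parameters pass the stopping rule although their infidelity is far larger than $M^2\CG$. Hence Eq.~\eqref{eq:samples} is optimal jointly in $K$ and $\varepsilon$, up to $\log K$ and $\varepsilon^{-o(1)}$. Taking $b$ close to $0$ shows that the power $3/2$ in the second stopping rule is optimal as well. These statements concern guarantees that, like ours and that of Ref.~\cite{gibbs}, hold for an arbitrary optimizer. A particular optimizer or ansatz may do better.

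The instances, described in Appendix~\ref{app:lower}, apply a phase when the magnetization of a register is unusually large. A Haar-random qubit has $\mathbb E\langle Z\rangle^2=1/3$, so one third of the variance of a measured magnetization comes from the choice of input and two thirds from the measurement. These two fractions produce the two exponents.

\medskip

\paragraph*{Discussion}

We have shown that a longer REFF simulation calls for a more accurate time step and a lower training cost, but for no further training states. We have also determined, up to the boundary, all pairs of exponents for which a generalization term $\eta^{a_1}(M^2\CG)^{a_2}$ is valid (Corollary~\ref{cor:region}). The proof uses Eq.~\eqref{eq:ansatz} only through $V_T=V^M$, so it also covers a compiled time step that is simply repeated~\cite{zhang}.

As in Ref.~\cite{gibbs}, $N$ counts distinct training pairs and the costs are exact values. The number of shots needed to resolve a cost of size $\varepsilon/M^2$ still grows with $M$, and the query lower bounds of Ref.~\cite{zhao} are unaffected. We have not optimized our constants. We also use more of the Haar measure than its second moments: the bound of Ref.~\cite{gibbs} extends to products of stabilizer states, but Theorem~\ref{thm:main} is false for them (Remark~\ref{rmk:stabilizer}). Finally, we leave open whether the curve in Eq.~\eqref{eq:curve} gives the exact tradeoff between data and training cost away from its two endpoints.

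\clearpage
\appendix
\onecolumngrid

\begin{center}
\large Supplementary Material for\\ ``Fast forwarding via quantum machine learning with time-independent generalization''
\end{center}

\section{Background on unitary compiling and statistical learning}\label{app:prelim}

Let $\nu$ be the law of a Haar-random product state $\Psi$. We use the \emph{normalized} trace $\tau=\Tr/d$ and write
\begin{equation}
\norm{X}_p=\tau(|X|^p)^{1/p}\quad(p>0),\qquad \norm{f}_{L^q}=\Big(\int|f|^q\dnu\Big)^{1/q}\quad(q\neq0).
\end{equation}
The operator norm is $\norm{\cdot}_\infty$. The Husimi function of an operator $X$ is $h_X(\Psi)=\bra\Psi X\ket\Psi$, and $\int h_X\dnu=\tau(X)$. We write $c$ for universal constants and $c_\kappa$ for constants that depend only on $\kappa$. Their values may change from line to line.

For $A=U^\dagger V_{\Delta t}(\alv)$, the global cost is the empirical mean of the loss $\ell_{\alv}=1-|h_A|^2$. This loss is a variance, so for every $a\in\mathbb C$,
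\begin{equation}\label{eq:variance}
\ell_{\alv}(\Psi)=\norm{(A-a\id)\Psi}^2-|h_{A-a\id}(\Psi)|^2 .
\end{equation}
For unitaries $U_1,U_2$, the Hilbert--Schmidt test cost is
\begin{equation}\label{eq:hst}
\CH(U_1,U_2)=1-|\tau(U_1^\dagger U_2)|^2=\min_{|a|\leq1}\norm{U_2-aU_1}_2^2 ,
\end{equation}
and it determines the average fidelity through~\cite{khatri}
\begin{equation}\label{eq:fidhst}
1-\Fb(\alv,T)=\frac{d}{d+1}\,\CH\big(e^{-iHT},V_T(\alv)\big).
\end{equation}

We need two classical results. Let $\hat\nu$ be the empirical measure of $N$ independent samples from $\nu$.

\begin{thm}[Relative deviations \cite{ast}; \cite{bbl}, Theorem 5.1]\label{thm:vc}
Suppose that a (suitably measurable) family of events cuts out at most $G$ subsets of any $2N$ points, and put $v=4[\ln G+\ln(4/\delta)]/N$. With probability at least $1-\delta$, every event $E$ in the family satisfies $\nu(E)\leq\hat\nu(E)+\sqrt{v\,\nu(E)}$.
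\end{thm}

\begin{thm}[Sign patterns \cite{warren,gj}]\label{thm:warren}
A list of $s\geq m$ real polynomials of degree at most $k\geq1$ in $m$ variables realizes at most $(8eks/m)^m$ sign vectors in $\{-1,0,1\}^s$.
\end{thm}

Our events form a semialgebraic family, so measurability causes no difficulty. Since $\nu$ has no atoms, we may delete from a set $S$ a subset of any prescribed measure $\xi\leq\nu(S)$ on which a given function $f\geq0$ takes its largest values. We call this \emph{trimming $S$ by $\xi$ according to $f$}. The set that remains minimizes the integral of $f$ among subsets of $S$ of the same measure, and $f\leq\norm{f}_{L^1}/\xi$ on it.

The next lemma is the only probabilistic step in the proof of Theorem~\ref{thm:main}. The use of sign patterns for quantum circuits is due to Ref.~\cite{carodatta}. Bounding a nonnegative empirical mean from below by counting follows the small-ball method~\cite{mendelson}.

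\begin{lem}[Training cost versus trimmed expected cost]\label{lem:trim}
Let $\xi=400\eta<1$. With probability at least $1-\delta$, for every $\alv$ there is a set $S$ of product states with
\begin{equation}
\nu(S)=1-\xi,\qquad\int_S\ell_{\alv}\dnu\leq\frac65\,\CG(\alv).
\end{equation}
\end{lem}

\begin{proof}
For fixed $\Psi$, the quantity $\ell_{\alv}(\Psi)-x$ is a real polynomial of degree at most $2K$ in $m=32K+1$ variables, namely $x$ and the real and imaginary parts of the entries of the parameterized gates. Treating these as independent only enlarges the family of events $\{\ell_{\alv}>x\}$. The assumption $\xi<1$ implies $2N\geq m$, so Theorem~\ref{thm:warren} allows $G=(eN)^m$ in Theorem~\ref{thm:vc}. This gives $v\leq200\eta$. Since $\sqrt{v\,\nu(E)}\leq\nu(E)/6+3v/2$, with probability at least $1-\delta$ we have
\begin{equation}
\nu(\ell_{\alv}>x)\leq\tfrac65\,\hat\nu(\ell_{\alv}>x)+\xi\qquad\text{for all }\alv\text{ and }x.
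\end{equation}
Let $S$ be the set of all product states trimmed by $\xi$ according to $\ell_{\alv}$. Then
\begin{equation}
\nu(S\cap\{\ell_{\alv}>x\})=\max\{\nu(\ell_{\alv}>x)-\xi,0\}\leq\tfrac65\,\hat\nu(\ell_{\alv}>x).
\end{equation}
Integrating over $x\geq0$ proves the claim.
\end{proof}

\section{Proofs of the simulation error bounds}\label{app:proofs}

Section~\ref{sec:hyper} proves a moment inequality for Husimi functions. Section~\ref{sec:local} uses it to describe the operators that are small on most product states. Section~\ref{sec:training} applies this description to training, first with the global cost and then with the local cost.

\subsection{Hypercontractivity for Haar-random product states}\label{sec:hyper}

Forward and reverse hypercontractive inequalities are known on the Boolean cube~\cite{borell,morss} and for depolarizing channels~\cite{king,bdr}, and Ref.~\cite{montanaro} applied hypercontractivity on products of spheres to the functions $h_X$. We need a sharp comparison of $h_X$ with the operator $X$ itself.

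\begin{thm}[Husimi function versus Schatten norm]\label{thm:hyper}
Let $q\geq-1/2$, $q\neq0$, and $p=(q+2)/3$. For every $n$ and every positive semidefinite operator $Q$ on $n$ qubits,
\begin{equation}
\norm{h_Q}_{L^q}\geq\norm{Q}_p\quad\text{if }q\leq1,\qquad\qquad\norm{h_Q}_{L^q}\leq\norm{Q}_p\quad\text{if }q\geq1.
\end{equation}
\end{thm}

For $n=1$ this is the comparison between generalized logarithmic means and power means of Stolarsky and Pittenger~\cite{stolarsky,pittenger}, for which we include a short proof. The induction uses a homogeneity argument of Carlen and Lieb~\cite{carlenlieb}. For $q\geq1$, the induction step is an instance of a known property of completely positive maps~\cite{djkr}.

\begin{proof}
By monotone convergence we may assume that $Q$ is positive definite.

\emph{One qubit.} Multiples of $\id$ give equality. Otherwise rescale $Q$ to have eigenvalues $e^{\pm x}$ with $x>0$. Then $h_Q$ is uniformly distributed on $[e^{-x},e^x]$, so
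\begin{equation}
\int h_Q^q\dnu=\frac{\sinh((q+1)x)}{(q+1)\sinh x},\qquad\tau(Q^p)=\cosh(px)=\frac{\sinh(2px)}{2\sinh(px)}.
\end{equation}
With $\phi(s)=\ln[\sinh(sx)/(sx)]$, these read
\begin{equation}
\ln\norm{h_Q}_{L^q}=\frac{\phi(q+1)-\phi(1)}{q},\qquad\ln\norm{Q}_p=\frac{\phi(2p)-\phi(p)}{p}.
\end{equation}
Both are averages of $\phi'$ over subintervals of $(0,\infty)$ with midpoint $1+q/2=3p/2$. The lengths of the intervals are $|q|$ and $p$.

Now $\phi'(s)=x\mathcal L(sx)$ with $\mathcal L(u)=\coth u-1/u$, and $\mathcal L''(u)=2\cosh u/\sinh^3u-2/u^3$. For odd $k\geq3$, the coefficients of $u^k/k!$ in $\sinh^3u$ and in $u^3\cosh u$ are $(3^k-3)/4$ and $k(k-1)(k-2)$. They agree for $k=3,5$, and the first is larger for $k\geq7$. Hence $\phi'$ is concave on $(0,\infty)$. The average of a concave function over an interval with a given midpoint is nonincreasing in the length of the interval. The claim follows because $|q|\leq p$ for $-1/2\leq q\leq1$, while $q\geq p$ for $q\geq1$.

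\emph{Induction.} Write the Hilbert space as $\mathbb C^2\otimes\mathcal H$, and let $\tau_{\mathcal H}$ be the normalized partial trace over $\mathcal H$. Put $r=1/p$, $Y=Q^p$ and $R=(\tau_{\mathcal H}Y)^r$. Thus $R$ acts on one qubit and $\norm{R}_p=\norm{Q}_p$, each norm being normalized on its own space. For a state $\psi$ of the first qubit, let $Q_\psi=(\bra\psi\otimes\id)Q(\ket\psi\otimes\id)$.

Suppose first that $q\leq1$, so that $1\leq r\leq2$. We claim that
\begin{equation}\label{eq:slice}
\norm{Q_\psi}_p\geq\bra\psi R\ket\psi .
\end{equation}
Choose an orthonormal eigenbasis $(e_k)$ of $Q_\psi$ and set $Y_k=(\id\otimes\bra{e_k})Y(\id\otimes\ket{e_k})$. The function $x^r$ is operator convex, so $J^\dagger Y^rJ\geq(J^\dagger YJ)^r$ for every isometry $J$~\cite{bhatia}. The $k$th eigenvalue of $Q_\psi$ therefore satisfies
\begin{equation}
\bra{\psi\otimes e_k}Y^r\ket{\psi\otimes e_k}\geq\bra\psi Y_k^r\ket\psi .
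\end{equation}
On positive definite matrices, the function $\mathcal G(Y')=\bra\psi (Y')^r\ket\psi^{p}$ is positive and homogeneous of degree one. Its sublevel set $\{\mathcal G\leq1\}$ is convex, again by operator convexity, so $\mathcal G$ is convex. Since the mean of the $Y_k$ is $\tau_{\mathcal H}Y$,
\begin{equation}
\norm{Q_\psi}_p^p\geq\frac1{\dim\mathcal H}\sum_k\mathcal G(Y_k)\geq\mathcal G(\tau_{\mathcal H}Y)=\bra\psi R\ket\psi^p .
\end{equation}
This proves Eq.~\eqref{eq:slice}. Applying in turn Fubini's theorem, the induction hypothesis, Eq.~\eqref{eq:slice} and the one-qubit case, we obtain
\begin{equation}
\norm{h_Q}_{L^q}=\big\lVert\,\norm{h_{Q_\psi}}_{L^q}\big\rVert_{L^q(\psi)}\geq\big\lVert\,\norm{Q_\psi}_p\big\rVert_{L^q(\psi)}\geq\norm{h_R}_{L^q}\geq\norm{R}_p=\norm{Q}_p .
\end{equation}
Here we used that $\norm{\cdot}_{L^q}$ is monotone on positive functions for either sign of $q$.

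If $q\geq1$, then $0<r\leq1$ and $x^r$ is operator concave. The set $\{\mathcal G\geq1\}$ is then convex, so $\mathcal G$ is concave, and every inequality in the induction step is reversed.
\end{proof}

\subsection{Operators that are small on most product states}\label{sec:local}

To a set $S$ of product states we associate the operator
\begin{equation}
\Gamma_S=d\int_S\ket\Psi\bra\Psi\dnu,\qquad\text{so that}\qquad0\leq\Gamma_S\leq\id,\qquad\int_Sh_X\dnu=\tau(X\Gamma_S).
\end{equation}
Eigenvectors of $\Gamma_S$ with small eigenvalue are the directions that $S$ detects poorly. There are few of them, whatever the number of qubits.

\begin{lem}[Counting small eigenvalues]\label{lem:count}
Let $0<\xi\leq1/2$, $\nu(S)\geq1-\xi$, $0<\lambda\leq9/10$ and $0<\kappa\leq1/4$. The spectral projector $P_\lambda$ of $\Gamma_S$ for the interval $[0,\lambda]$ satisfies
\begin{equation}
\tau(P_\lambda)\leq c_\kappa(\xi^3\lambda^2)^{1-\kappa}.
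\end{equation}
\end{lem}

\begin{proof}
Assume $\mu=\tau(P_\lambda)>0$ and put $g=h_{P_\lambda}/\mu$. Then $g\geq0$, $\int g\dnu=1$ and $\int_Sg\dnu\leq\lambda$. With $p=(q+2)/3$, Theorem~\ref{thm:hyper} compares $\norm{g}_{L^q}$ with
\begin{equation}
\norm{P_\lambda/\mu}_p=\mu^{(1-q)/(2+q)} .
\end{equation}
Write $L=\ln(1/\mu)$, $B=\ln(1/\xi)$, $\Lambda=\ln(1/\lambda)$ and $s=\kappa/3$. It suffices to prove
\begin{equation}\label{eq:goal}
L\geq(1-3s)(3B+2\Lambda)-c/s .
\end{equation}
Let $q_*=B/(B+\Lambda)$, so that $3B+2\Lambda=(2+q_*)(B+\Lambda)$. We distinguish three cases.

\emph{Case $s\leq q_*\leq1-s$.} Take $q=q_*$. H\"older's inequality, applied on $S$ and on its complement, gives
\begin{equation}
\mu^{q(1-q)/(2+q)}\leq\int g^q\dnu\leq\lambda^q+\xi^{1-q}=2e^{-q(1-q)(B+\Lambda)} .
\end{equation}
Hence $L\geq3B+2\Lambda-3\ln2/[s(1-s)]$.

\emph{Case $q_*>1-s$.} Take $q=1+s$. Then
\begin{equation}
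\frac1{10}\leq\int_{S^{\rm c}}g\dnu\leq\xi^{s/(1+s)}\norm{g}_{L^{1+s}}\leq\xi^{s/(1+s)}\mu^{-s/(3+s)} ,
\end{equation}
so $L\geq\frac{3+s}{1+s}B-c/s\geq3(1-s)B-c/s$. In this case $3B\geq(1-s)(3B+2\Lambda)$, and Eq.~\eqref{eq:goal} follows.

\emph{Case $q_*<s$.} Take $q=-s$. By Markov's inequality, $g\leq4\lambda$ on a subset of $S$ of measure at least $1/4$. Therefore
\begin{equation}
\mu^{(1+s)/(2-s)}\leq\norm{g}_{L^{-s}}\leq4^{1+1/s}\lambda ,
\end{equation}
so $L\geq\frac{2-s}{1+s}\Lambda-c/s$. In this case $\Lambda\geq\frac{1-s}{2+s}(3B+2\Lambda)$. Since $\frac{2-s}{2+s}\cdot\frac{1-s}{1+s}\geq(1-s)(1-2s)\geq1-3s$, we again obtain Eq.~\eqref{eq:goal}.
\end{proof}

The power of $\lambda$ in Lemma~\ref{lem:count} exceeds one. Consequently $\tau(\Gamma_S^{-1})$ is bounded independently of $n$, which yields the following decomposition.

\begin{lem}[Splitting an error operator]\label{lem:split}
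Let $S,\xi,\lambda,\kappa$ be as in Lemma~\ref{lem:count}. Let $X$ be any operator and put $w^2=\int_S\norm{X\Psi}^2\dnu$. Then $X=X_1+X_2$ with
\begin{equation}
\norm{X_1}_2^2\leq\frac{w^2}{\lambda},\qquad\norm{X_2}_1^2\leq c_\kappa\,\frac{w^2}{\lambda}\,(\xi^3\lambda^2)^{1-\kappa}.
\end{equation}
\end{lem}

\begin{proof}
Letting the threshold tend to zero in Lemma~\ref{lem:count} shows that $\Gamma_S$ is invertible. Grouping its eigenvalues dyadically,
\begin{equation}\label{eq:inverse}
\tau(\Gamma_S^{-1}P_\lambda)\leq\sum_{k\geq0}\frac{2^{k+1}}{\lambda}\,\tau(P_{2^{-k}\lambda})\leq\frac{c_\kappa}{\lambda}(\xi^3\lambda^2)^{1-\kappa}\sum_{k\geq0}2^{-k(1-2\kappa)} ,
\end{equation}
and the last series is at most $4$. Take $X_1=X(\id-P_\lambda)$ and $X_2=XP_\lambda$. Since $w=\norm{X\Gamma_S^{1/2}}_2$, H\"older's inequality for Schatten norms gives
\begin{equation}
\norm{X_1}_2\leq w\,\norm{\Gamma_S^{-1/2}(\id-P_\lambda)}_\infty\leq\frac{w}{\sqrt\lambda},\qquad\norm{X_2}_1\leq w\,\norm{\Gamma_S^{-1/2}P_\lambda}_2=w\sqrt{\tau(\Gamma_S^{-1}P_\lambda)} .
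\end{equation}
Inserting Eq.~\eqref{eq:inverse} completes the proof.
\end{proof}

\subsection{Training with Haar-random product states}\label{sec:training}

\subsubsection{Global cost}

The loss ignores a phase that may vary from one input to another, whereas Lemma~\ref{lem:split} concerns a single operator. For averages over all product states, this gap is closed by the second-moment computations of Refs.~\cite{caro-ood,favre}. We need a version that survives the removal of an arbitrary small set.

\begin{lem}[A common phase]\label{lem:phase}
There is a universal $\xi_0\in(0,1/4]$ with the following property. Let $A$ be unitary, $\ell=1-|h_A|^2$ and $X=A-\tau(A)\id$. If $\nu(S)=1-\xi$ with $0<\xi\leq\xi_0$, then some $S'\subset S$ with $\nu(S')=1-2\xi$ satisfies
\begin{equation}
\int_{S'}\norm{X\Psi}^2\dnu\leq\frac53\int_S\ell\dnu .
\end{equation}
\end{lem}

\begin{proof}
Every operator $Y$ satisfies
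\begin{equation}\label{eq:twobounds}
\norm{h_Y-\tau(Y)}_{L^2}^2\leq\tfrac13\norm{Y}_2^2,\qquad\norm{h_Y-\tau(Y)}_{L^1}\leq2\norm{Y}_1 .
\end{equation}
For the first bound, expand $Y$ in Pauli strings. Their Husimi functions are orthogonal in $L^2(\nu)$, and a string of weight $k$ has squared norm $3^{-k}$. The second bound follows from the singular value decomposition, because $\int|\langle\Psi|u\rangle\langle v|\Psi\rangle|\dnu\leq1/d$ for unit vectors $u,v$.

Let $S'$ be $S$ trimmed by $\xi$ according to $|h_X|^2$, and put $w^2=\int_{S'}\norm{X\Psi}^2\dnu$. Apply Lemma~\ref{lem:split} to $S'$ with $\lambda=9/10$ and $\kappa=1/4$. It gives $X=X_1+X_2$ with $\norm{X_1}_2^2\leq\frac{10}9w^2$ and $\norm{X_2}_1^2\leq c\,\xi^{9/4}w^2$. As $\tau(X)=0$, we have $h_X=g_1+g_2$ with $g_i=h_{X_i}-\tau(X_i)$. By Eq.~\eqref{eq:twobounds},
\begin{equation}
\norm{g_1}_{L^2}^2\leq\tfrac{10}{27}w^2,\qquad\norm{g_2}_{L^1}^2\leq c\,\xi^{9/4}w^2 .
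\end{equation}
Now let $S''$ be $S$ trimmed by $\xi$ according to $|g_2|$. On $S''$ we have $|g_2|\leq\norm{g_2}_{L^1}/\xi$, and hence $\int_{S''}|g_2|^2\dnu\leq c\,\xi^{5/4}w^2$. The sets $S'$ and $S''$ have the same measure, so the choice of $S'$ and the triangle inequality give
\begin{equation}
\int_{S'}|h_X|^2\dnu\leq\int_{S''}|h_X|^2\dnu\leq\Big(\sqrt{10/27}+c\,\xi^{5/8}\Big)^2w^2\leq\tfrac25w^2 ,
\end{equation}
provided $\xi_0$ is small enough. By Eq.~\eqref{eq:variance}, $\int_S\ell\dnu\geq\int_{S'}\ell\dnu\geq w^2-\frac25w^2=\frac35w^2$.
\end{proof}

The usual passage from one step to $M$ steps is a telescoping sum in the Hilbert--Schmidt norm~\cite{cirstoiu,gibbs}. We apply it to the two parts of the error in different norms.

\begin{lem}[Error growth in two norms]\label{lem:growth}
Let $U,V$ be unitaries with $U^\dagger V=a\id+X_1+X_2$ and $|a|\leq1$. For every positive integer $M$,
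\begin{equation}
\CH(U^M,V^M)\leq M^2\norm{X_1}_2^2+4M\norm{X_2}_1 .
\end{equation}
\end{lem}

\begin{proof}
We have $V^M-(aU)^M=\sum_{k=0}^{M-1}V^{M-1-k}\,U(X_1+X_2)\,(aU)^k$. By unitary invariance, $A_M=U^{-M}V^M$ can thus be written as $a^M\id+Y_1+Y_2$ with $\norm{Y_1}_2\leq M\norm{X_1}_2$ and $\norm{Y_2}_1\leq M\norm{X_2}_1$. The operator $E=A_M-\tau(A_M)\id$ is traceless, with $\norm{E}_\infty\leq2$ and $\norm{E}_2^2=\CH(U^M,V^M)$. Therefore
\begin{equation}
\norm{E}_2^2=\tau\big(E^\dagger(Y_1+Y_2)\big)\leq\norm{E}_2\norm{Y_1}_2+2\norm{Y_2}_1\leq\tfrac12\norm{E}_2^2+\tfrac12\norm{Y_1}_2^2+2\norm{Y_2}_1 .
\end{equation}
Rearranging gives the claim.
\end{proof}

We can now state and prove the formal version of Theorem~\ref{thm:main}.

\begin{thm}[Simulation error, global cost]\label{thm:formal}
There are a universal constant $\eta_0>0$ and constants $c_\kappa$ such that the following holds for every $n$, $H$ and $U$, and every QNN of the form \eqref{eq:ansatz} with $K$ parameterized gates. Let $\eta$ be given by Eq.~\eqref{eq:eta}. With probability at least $1-\delta$ over $N$ independent Haar-random product inputs, for all $\alv$, all positive integers $M$ and all $\kappa\in(0,1)$, the quantity $y=M^2\CG(\alv)$ satisfies
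\begin{align}
1-\Fb(\alv,M\Delta t)&\leq8M^2\tilde\epsilon^2+8y+c_\kappa\,\eta^{3-\kappa},\label{eq:formalA}\\
1-\Fb(\alv,M\Delta t)&\leq8M^2\tilde\epsilon^2+5y+c_\kappa\,(\eta\,y^{2/3})^{1-\kappa}\qquad\text{if }\eta\leq\eta_0 .\label{eq:formalB}
\end{align}
\end{thm}

\begin{proof}
Put $\eta_0=\xi_0/400$. For $\eta>\eta_0$, Eq.~\eqref{eq:formalA} is trivial once $c_\kappa\geq\eta_0^{-3}$. Both bounds are trivial for $y>1$. We therefore assume $\eta\leq\eta_0$ and $y\leq1$, and then it suffices to treat $\kappa\leq1/4$.

We work on the event of Lemma~\ref{lem:trim}, which does not depend on $\alv$, $M$ or $\kappa$. Let $A=U^\dagger V$ and $X=A-\tau(A)\id$. Lemmas~\ref{lem:trim} and~\ref{lem:phase} provide a set $S'$ with
\begin{equation}
\nu(S')=1-800\eta,\qquad\int_{S'}\norm{X\Psi}^2\dnu\leq\tfrac53\cdot\tfrac65\,\CG(\alv)=2\CG(\alv).
\end{equation}
By Lemmas~\ref{lem:split} and~\ref{lem:growth}, every $\lambda\in(0,9/10]$ satisfies
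\begin{equation}\label{eq:lambda}
\CH(U^M,V^M)\leq\frac{2y}{\lambda}+c_\kappa\Big[\frac{y}{\lambda}\,(\eta^3\lambda^2)^{1-\kappa}\Big]^{1/2}.
\end{equation}
If $y=0$, the right-hand side vanishes. Otherwise put $u=\eta y^{2/3}\leq1$ and $\lambda_*=y^{1/3}/\eta$, so that $y/\lambda_*=\eta^3\lambda_*^2=u$. Choose $\lambda=\min\{9/10,\lambda_*\}$. The first term in Eq.~\eqref{eq:lambda} is at most $\frac{20}9y+2u$. The second is increasing in $\lambda$, so it is at most its value $c_\kappa u^{1-\kappa/2}$ at $\lambda_*$. In all cases,
\begin{equation}\label{eq:hstM}
\CH(U^M,V^M)\leq\tfrac{20}9\,y+c_\kappa(\eta\,y^{2/3})^{1-\kappa}.
\end{equation}

It remains to include the error of the time step. Telescoping gives $\norm{U^M-e^{-iHT}}_2\leq M\epsilon/\sqrt d$. By Eq.~\eqref{eq:hst} and the triangle inequality,
\begin{equation}
\sqrt{\CH(e^{-iHT},V^M)}\leq\sqrt{\CH(U^M,V^M)}+M\epsilon/\sqrt d .
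\end{equation}
Since $V_T=V^M$, Eq.~\eqref{eq:fidhst} yields
\begin{equation}
1-\Fb(\alv,T)\leq\frac{2M^2\epsilon^2}{d+1}+2\CH(U^M,V^M)=8M^2\tilde\epsilon^2+2\CH(U^M,V^M).
\end{equation}
Together with Eq.~\eqref{eq:hstM}, this proves Eq.~\eqref{eq:formalB}.

Finally, Young's inequality gives
\begin{equation}
c_\kappa(\eta\,y^{2/3})^{1-\kappa}\leq3y+c_\kappa'\,\eta^{3(1-\kappa)/(1+2\kappa)}\leq3y+c_\kappa'\,\eta^{3-9\kappa},
\end{equation}
where $c_\kappa'$ depends only on $\kappa$. Applying Eq.~\eqref{eq:formalB} with $\kappa/9$ in place of $\kappa$ thus proves Eq.~\eqref{eq:formalA}.
\end{proof}

\subsubsection{Local cost}

For the local cost we use the comparison of Ref.~\cite{khatri} directly on the training set.

\begin{corol}[Simulation error, local cost]\label{cor:localcost}
Theorem~\ref{thm:formal} also holds with $y=nM^2\CL(\alv)$, with the same constants.
\end{corol}

\begin{proof}
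The $n$ projectors $\ket{\psi_i^{(j)}}\bra{\psi_i^{(j)}}$ commute, and their product is $\ket{\Psi^{(j)}}\bra{\Psi^{(j)}}$. Hence $\id-\ket{\Psi^{(j)}}\bra{\Psi^{(j)}}\leq nO^{(j)}$, and $\CG\leq n\CL$ for every data set. The right-hand sides of Eqs.~\eqref{eq:formalA} and~\eqref{eq:formalB} are increasing in $y$.
\end{proof}

\begin{rmk}
The circuit layout may also be trained. If there are at most $G_K$ layouts with $K$ parameterized gates, apply Theorem~\ref{thm:formal} to each of them with failure probability $\delta/(2K^2G_K)$. By a union bound, the conclusions hold for all layouts at once, with $\eta$ increased by $\ln(2K^2G_K)/N$.
\end{rmk}

\section{Details on the worst-case instances}\label{app:lower}

\subsection{Construction}

We combine two familiar devices. Hamming balls, the standard extremal examples for hypercontractivity~\cite{morss}, hide an error from all but a few training states. The Hebbian rule~\cite{hopfield} then uses the trainable gates to hide it from those few. Put $\sigma(b)=1+\frac12(1-\sqrt{3b})^2$.

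\begin{thm}[Formal version of Theorem~\ref{thm:lower}]\label{thm:lowerformal}
For $b\in(0,1/3)$ and $\kappa>0$ there is $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\leq\varepsilon_0$ and $K\geq4$, and take $H=0$ and $U=\id$. For some $n$ there is a QNN of the form \eqref{eq:ansatz}, with at most $K$ parameterized single-qubit gates, such that for all positive integers $M$ and $N\leq K\varepsilon^{-b}$, with probability at least $9/10$ some $\alv$ satisfies
\begin{equation}
1-\Fb(\alv,M\Delta t)\geq\varepsilon\qquad\text{and}\qquad M^2\CG(\alv)\leq\varepsilon^{\sigma(b)-\kappa}.
\end{equation}
\end{thm}

\begin{proof}
Choose $\beta>0$ with $b<\beta^2<1/3$ and $\sigma_*:=\sigma(\beta^2)>\sigma(b)-\kappa/2$. Let $x>0$ be the value that a standard Gaussian exceeds with probability $2\varepsilon$, so that $e^{-x^2/2}=\varepsilon^{1+o(1)}$. Throughout, $o(1)$ refers to $\varepsilon\to0$ and is uniform in $K$, $M$ and $N$.

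\emph{The QNN.} Let $k$ be the largest odd integer with $2k+2\leq K$, so that $K\leq7k$. The system consists of a qubit labeled $0$, a register $\mathsf A$ of $m$ qubits, and a register $\mathsf B$ of $k$ qubits. We choose $m$ below. Let $\Pi_{\mathsf A}$ be the projector onto $m^{-1/2}\sum_{i\in\mathsf A}Z_i\geq x$. For $s\in\{\pm1\}^k$, let $\Pi_s$ be the projector onto $\sum_{i\in\mathsf B}s_iZ_i<0$, and write $\Pi_+$ when all $s_i=1$. Define
\begin{equation}
W(\thv)=\prod_{i\in\mathsf B}e^{-i\theta_iX_i/2},\qquad D_t(\gamma)=e^{-i\gamma tZ_0\Pi_{\mathsf A}\Pi_+}=e^{-i\gamma tZ_0/2}\,R\,e^{i\gamma tZ_0/2}\,R .
\end{equation}
Here $X_i,Z_i$ are Pauli operators, and the fixed unitary $R$ flips qubit $0$ controlled on $\Pi_{\mathsf A}\Pi_+$. The QNN has $2k+2$ parameterized gates. Taking $\gamma=\pi/(M\Delta t)$ and $\theta_i\in\{0,\pi\}$, we can realize
\begin{equation}
V=e^{-i\pi Z_0\Pi_{\mathsf A}\Pi_s/M},\qquad V^M=\id-2\Pi_{\mathsf A}\Pi_s
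\end{equation}
for any $s$. By the central limit theorem, $\mu=\tau(\Pi_{\mathsf A})$ lies in $[\varepsilon,1/2]$ for large $m$. As $k$ is odd, $\tau(\Pi_s)=1/2$. Equations~\eqref{eq:fidhst} and~\eqref{eq:variance} now show that every $s$ gives
\begin{equation}\label{eq:lowerloss}
1-\Fb=\frac d{d+1}\,\mu(2-\mu)\geq\varepsilon,\qquad M^2\ell_{\alv}(\Psi)\leq M^2\norm{(V-\id)\Psi}^2\leq\pi^2h_{\Pi_{\mathsf A}}(\Psi)\,h_{\Pi_s}(\Psi).
\end{equation}

\emph{Ordinary inputs.} For a random product state, the values $u_i=\langle Z_i\rangle$ are independent and uniform on $[-1,1]$. Call the state \emph{exceptional} if $\sqrt{3/m}\sum_{i\in\mathsf A}u_i>\beta x$, and \emph{ordinary} otherwise. Let $z_i=\pm1$ be the outcome of measuring $Z_i$ on the state. The pairs $(u_i,z_i-u_i)$ are i.i.d.\ and centered, with uncorrelated components of variances $1/3$ and $2/3$. As $m\to\infty$, their normalized sums converge in law to independent standard Gaussians $(G_1,G_2)$. Consequently
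\begin{equation}
\nu(\text{exceptional})\to\Pr[G_1>\beta x],\qquad\int_{\text{ordinary}}h_{\Pi_{\mathsf A}}\dnu\to\Pr\big[G_1\leq\beta x,\ G_1+\sqrt2G_2\geq\sqrt3x\big].
\end{equation}
Put $\beta'=(\sqrt3-\beta)/\sqrt2$, so that $\beta^2+\beta'^2=\sigma_*$. Since $3\beta<\sqrt3$, the last event implies
\begin{equation}
\beta G_1+\beta'G_2=\frac{\sqrt3-\beta}2\,(G_1+\sqrt2G_2)-\frac{\sqrt3-3\beta}2\,G_1\geq\sigma_*x .
\end{equation}
A standard Gaussian exceeds $r\geq0$ with probability at most $\frac12e^{-r^2/2}$. We can therefore fix $m$, depending only on $\varepsilon$ and $\beta$, so large that also
\begin{equation}\label{eq:clt}
\nu(\text{exceptional})\leq e^{-\beta^2x^2/2}=\varepsilon^{\beta^2+o(1)},\qquad\int_{\text{ordinary}}h_{\Pi_{\mathsf A}}\dnu\leq e^{-\sigma_*x^2/2}=\varepsilon^{\sigma_*+o(1)} .
\end{equation}

\emph{Exceptional inputs.} Let $J$ be the number of exceptional training states, and put $\omega=(\beta^2-b)/2>0$. Then $\mathbb EJ\leq7k\varepsilon^{2\omega+o(1)}$, so the event $\mathcal E=\{J\leq k\varepsilon^\omega\}$ has probability $1-o(1)$.

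Condition on the $\mathsf A$ registers of all training states. This fixes which states are exceptional and leaves the $\mathsf B$ registers independent and Haar random. If $J=0$, choose any $s$. Otherwise let $s_i$ be the sign of $\Sigma_i=\sum_{j\text{ exceptional}}u_i^{(j)}$, for $i\in\mathsf B$. We have $\mathbb E\Sigma_i^2=J/3$ and $\mathbb E\Sigma_i^4\leq J^2/3$, so H\"older's inequality gives
\begin{equation}
\mathbb E|\Sigma_i|\geq\frac{(\mathbb E\Sigma_i^2)^{3/2}}{(\mathbb E\Sigma_i^4)^{1/2}}\geq\frac{\sqrt J}3 .
\end{equation}
Fix an exceptional index $j$. The signs $s_iz_i^{(j)}$, $i\in\mathsf B$, are independent. By symmetry among the exceptional states, each has mean $\mathbb E|\Sigma_i|/J\geq1/(3\sqrt J)$. Hoeffding's inequality yields
\begin{equation}\label{eq:hebb}
\mathbb E\,h_{\Pi_s}(\Psi^{(j)})=\Pr\Big[\sum_{i\in\mathsf B}s_iz_i^{(j)}<0\Big]\leq e^{-k/(18J)} .
\end{equation}

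\emph{Conclusion.} In Eq.~\eqref{eq:lowerloss}, bound $h_{\Pi_s}$ by one on ordinary inputs and $h_{\Pi_{\mathsf A}}$ by one on exceptional inputs. For the parameters just chosen, Eqs.~\eqref{eq:clt} and~\eqref{eq:hebb} give
\begin{equation}
\mathbb E\big[M^2\CG(\alv)\,\mathbf 1_{\mathcal E}\big]\leq\pi^2\Big(\varepsilon^{\sigma_*+o(1)}+e^{-\varepsilon^{-\omega}/18}\Big).
\end{equation}
By Markov's inequality, $M^2\CG(\alv)\leq\varepsilon^{\sigma_*-\kappa/2}\leq\varepsilon^{\sigma(b)-\kappa}$ with probability $1-o(1)$.
\end{proof}

\subsection{The range of valid exponents}

Call a pair $a_1,a_2\geq0$ \emph{valid} if the following holds for all targets and QNNs, with constants depending only on the pair. Whenever $\eta$ is small enough, with probability at least $1-\delta$ all $\alv$ and $M$ satisfy
\begin{equation}\label{eq:valid}
1-\Fb(\alv,M\Delta t)\leq\mathcal O\big(M^2\tilde\epsilon^2+y+\eta^{a_1}y^{a_2}\big),\qquad y=M^2\CG(\alv).
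\end{equation}

\begin{corol}\label{cor:region}
The pair $(a_1,a_2)$ is valid if $a_2<2/3$ and $a_1<3(1-a_2)$. It is not valid if $a_2>2/3$ or $a_1>3(1-a_2)$.
\end{corol}

\begin{proof}
In the first case, choose $\kappa$ so small that $\vartheta=(1+2\kappa)/[3(1-a_2)]\leq1$ and $(1-\kappa)/\vartheta\geq a_1$. For $\eta\leq1$,
\begin{equation}
(\eta\,y^{2/3})^{1-\kappa}=y^{1-\vartheta}\big(\eta^{(1-\kappa)/\vartheta}y^{a_2}\big)^{\vartheta}\leq y+\eta^{a_1}y^{a_2},
\end{equation}
so validity follows from Eq.~\eqref{eq:formalB}.

Conversely, suppose that the pair is valid. Fix $b\in(0,1/3)$ and $0<\kappa<\sigma(b)-1$. Take $K=4$, $\delta=1/2$ and $N=\lfloor\varepsilon^{-b}\rfloor$, so that $\eta=\varepsilon^{b+o(1)}$. With positive probability, Eq.~\eqref{eq:valid} and the conclusion of Theorem~\ref{thm:lowerformal} hold together. Letting $\varepsilon\to0$ and then $\kappa\to0$ gives $a_1b+a_2\sigma(b)\leq1$. The limits $b\to0$ and $b\to1/3$ yield $a_2\leq2/3$ and $a_1\leq3(1-a_2)$.
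\end{proof}

\begin{rmk}\label{rmk:stabilizer}
Products of uniformly random single-qubit stabilizer states admit no time-independent guarantee. Let $V$ be the cyclic shift $\ket z\mapsto\ket{z+1\bmod d}$. It has the form \eqref{eq:ansatz}, with $W$ a fixed Fourier transform and $K=n$ phase gates in $D$. Choose $H$ so that $U=e^{-iH\Delta t}=V(\id-2\ket{0\cdots0}\bra{0\cdots0})$. The loss vanishes on every input that has a factor $\ket1$, so $\CG=0$ with probability at least $1-N(5/6)^n$. For $M=d/2$, however, $V^{-M}U^M$ is diagonal with equally many entries $+1$ and $-1$, and hence $\Fb=1/(d+1)$. For this ensemble, a guarantee based on the training cost therefore needs $N=\Omega(M^{\log_2(6/5)})$, although $K=\log_2(2M)$.
\end{rmk}

\end{document}
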